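# Optimal Worst-Case Dependence on the Batch Size in Noiseless Parallel Gaussian Process Bandit Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how parallel evaluation changes the minimax regret of noiseless Gaussian process (GP) bandits, in the worst case over smooth kernels. With noise, a batch size $Q$ costs only an additive $\widetilde O(Q)$ term. We show that this law fails without noise, and we find the law that replaces it. For every kernel with sequential minimax regret $\widetilde O(T^{1-\alpha})$, where $\alpha\in(0,1)$, the parallel minimax regret is

$$\widetilde O\big(Q+\min\{Q+1,\sqrt T\}^{\alpha}\,T^{1-\alpha}\big).$$

For every $\alpha$, one fixed smooth kernel on a cube attains this rate for all $T$ and $Q$. The upper bound follows from a general theorem: any randomized algorithm with $n$ sequential evaluations can be replaced by a single batch of $\widetilde O(n^2)$ evaluations. The exponent $2$ is optimal.

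## 1 Introduction

GP bandit methods optimize an expensive function that lies in a reproducing kernel Hilbert space (RKHS). When several evaluations run at once, each query must be chosen while the previous $Q$ results are pending. Since Desautels et al. (2014), a central aim has been to show that this adds only a term in $Q$ to the sequential regret.

Takeno and Iwazaki (2026) proved such a bound for batched Thompson sampling (GP-BTS) with noise. Their noiseless bound for Matérn kernels with $\nu<d$ is $\widetilde O(Q+Q^{\nu/d}T^{1-\nu/d})$, which keeps a multiplicative factor. Their noiseless simple regret bound is no better than that of $T/Q$ sequential evaluations. They ask whether parallel methods can avoid these losses, and what the optimal dependence on $Q$ is.

With noise, the minimax answer is additive for every kernel in their setting, up to logarithms. This follows from the lower bound of Ma and Scarlett (2026) and the algorithm of Vakili et al. (2023). One would expect the same without noise. We show that it is false and identify the worst-case rate over that class of kernels. Our contributions are as follows.

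- **One batch suffices at quadratic cost.** For every kernel, $\widetilde O(n^2)$ nonadaptive evaluations achieve, up to a constant, the simple regret of any randomized algorithm with $n$ sequential evaluations (Theorem 4.3).
- **The multiplicative factor saturates.** For every kernel, its growth can be stopped at $Q=\sqrt T$ (Theorem 4.4).
- **Both bounds are tight.** For a fixed smooth kernel in a fixed dimension, they are the minimax rates for all $T$ and $Q$ (Theorem 4.6). For example, a kernel on $[0,1]^5$ has sequential regret $\widetilde\Theta(\sqrt T)$ and parallel regret $\widetilde\Theta(\sqrt{QT})$ for $1\le Q\le\sqrt T$. In that range, the extra workers give no polynomial speedup.

**Table 1.** Noiseless regret for $1\le Q<T$ when the sequential minimax regret is $T^{1-\alpha}$. Logarithmic factors are omitted.

| | Cumulative regret | Simple regret |
|---|---|---|
| GP-BTS, Matérn, $\alpha=\nu/d$ (Takeno and Iwazaki, 2026) | $Q^\alpha T^{1-\alpha}$ | $(T/Q)^{-\alpha}$ |
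| Interleaving, every kernel | $Q^\alpha T^{1-\alpha}$ | $(T/Q)^{-\alpha}$ |
| Upper bound, every kernel (ours) | $Q+\min\{Q,\sqrt T\}^\alpha T^{1-\alpha}$ | $\max\{T/Q,\sqrt T\}^{-\alpha}$ |
| Lower bound, one fixed kernel (ours) | $Q+\min\{Q,\sqrt T\}^\alpha T^{1-\alpha}$ | $\max\{T/Q,\sqrt T\}^{-\alpha}$ |

The hard kernel is constructed for this purpose and is not stationary. We make no such claim for Matérn kernels, where one space-filling batch already attains the sequential simple regret rate (Bull, 2011).

### 1.1 Related work

**Parallel and delayed bandits.** Additive delay terms are known for noisy kernel and linear bandits (Vakili et al., 2023; Schlisselberg et al., 2026). Li and Scarlett (2022) and Ma et al. (2026) show that $O(\log\log T)$ batches suffice with noise. Maiti et al. (2026) separate adaptive from nonadaptive identification in noisy linear bandits, using exponentially many well-separated arms. Our domain has polynomial covering numbers, which rules out a polynomial gap in noisy regret.

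**Noiseless feedback.** Sequential rates for standard kernels appear in Bull (2011), Iwazaki (2025) and Wang et al. (2026). Parallel upper bounds appear in Lyu et al. (2019) and Takeno and Iwazaki (2026). We know of no earlier lower bound for a fixed smooth kernel that exceeds $Q$ plus the sequential regret by a polynomial factor.

**The power of adaptivity.** On convex symmetric classes, adaptivity does not improve the error rate of deterministic algorithms (Bakhvalov, 1971; Novak, 1988). It can help randomized algorithms (Indyk et al., 2011; Price and Woodruff, 2013; Heinrich, 2024). Krieg et al. (2025) bound this gain by polynomial factors in the error. Theorem 4.3 instead preserves the error and bounds the number of function evaluations.

**Techniques.** Hiding a signal in a Gaussian background is a standard lower bound device (Price and Woodruff, 2013). We use it to design batches. Our construction borrows sign sketches (Charikar et al., 2002), geometric subsampling (Indyk and Woodruff, 2005), and the rising signal-to-noise ratio of adaptive sparse recovery (Indyk et al., 2011). It also uses secret sharing (Shamir, 1979) and the fixing of random seeds in a table (Newman, 1991).

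## 2 Preliminaries

### 2.1 Problem statement

Let $\mathcal H$ be the RKHS of a kernel $k$ on $\mathcal X$, let $\phi(x)=k(x,\cdot)$, and let $\mathcal B$ be the unit ball of $\mathcal H$. Other norm bounds follow by scaling. At time $t$, a randomized algorithm chooses $x_t$ using the exact values $f(x_1),\dots,f(x_{t-Q-1})$. After all $T$ values arrive, it recommends a point $\hat x$.

Write $\Delta_f(x)=\max f-f(x)$. The minimax cumulative and simple regrets are

$$R^*(T,Q)=\inf_{\rm alg}\sup_{f\in\mathcal B}\mathbb E\sum_{t=1}^T\Delta_f(x_t),\qquad r^*(T,Q)=\inf_{\rm alg}\sup_{f\in\mathcal B}\mathbb E\,\Delta_f(\hat x).$$

The case $Q=0$ is sequential. Throughout, $\widetilde O$ hides powers of $\ln T$, and $\log$ has base 2.

### 2.2 Gaussian process regression

A *covariance* is a positive semidefinite operator $\Sigma$ on $\mathcal H$ with trace at most 1. For a finite set $S\subset\mathcal X$, let $U_S=\operatorname{span}\phi(S)$. Conditioning $g\sim\mathcal N(0,\Sigma)$ on its values on $S$ gives the covariance $\Sigma^S$ defined by

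$$\langle v,\Sigma^Sv\rangle=\min_{u\in U_S}\langle v-u,\Sigma(v-u)\rangle .$$

Thus $\Sigma^S\preceq\Sigma$ and $(\Sigma^S)^{S'}=\Sigma^{S\cup S'}$. Also, the map $\Sigma\mapsto\Sigma^S$ is concave. Define

$$\sigma_\Sigma^2(x)=\langle\phi(x),\Sigma\phi(x)\rangle,\qquad V_\Sigma(h,S)=\sup_{u\in U_S}\frac{\langle h,u\rangle^2}{\langle u,\Sigma u\rangle},$$

with $0/0=0$ and $a/0=\infty$ for $a>0$. If $\sigma_\Sigma(x)>0$ and $h=\Sigma\phi(x)/\sigma_\Sigma(x)$, then

$$\|h\|\le1,\qquad h(x)=\sigma_\Sigma(x),\qquad \sigma^2_{\Sigma^S}(x)=\sigma^2_\Sigma(x)\big(1-V_\Sigma(h,S)\big).\tag{1}$$

### 2.3 Regularity assumption

**Assumption 2.1.** The domain $\mathcal X\subset\mathbb R^d$ is compact, $k(x,x)\le1$, and $\phi:\mathcal X\to\mathcal H$ is Lipschitz.

This follows from the assumptions of Takeno and Iwazaki (2026). It gives, for each $\varepsilon\le1/2$, a set $\mathcal X_0\subset\mathcal X$ of $N=O(\varepsilon^{-d})$ points whose features form an $\varepsilon$-net of $\phi(\mathcal X)$.

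## 3 Existing regret analysis

Running $Q+1$ interleaved copies of a sequential algorithm (Weinberger and Ordentlich, 2002) gives

$$R^*(T,Q)\le(Q+1)\,R^*\big(\lceil T/(Q+1)\rceil,0\big),\qquad r^*(T,Q)\le r^*\big(\lfloor T/(Q+1)\rfloor,0\big).\tag{2}$$

Conversely, the first $Q+1$ queries use no data. Comparing $f$ with $-f$ for a nonconstant $f\in\mathcal B$ gives $R^*(T,Q)=\Omega(Q)$ for $Q<T$. We show next that (2) is tight in the worst case up to $Q=\sqrt T$, and that it can always be improved beyond that point.

## 4 Improved regret analysis

### 4.1 Upper bounds for every kernel

Call a sequential algorithm with $n$ queries *$\varepsilon$-accurate* if $\mathbb E\min_t\Delta_f(x_t)\le\varepsilon$ for all $f\in\mathcal B$. Call it *$\varepsilon$-efficient* if, more strongly, $\mathbb E\sum_t\Delta_f(x_t)\le n\varepsilon$ for all $f\in\mathcal B$.

Fix an $\varepsilon$-accurate algorithm with $\varepsilon\le1/2$, extended arbitrarily to inputs outside $\mathcal B$. Fix a net $\mathcal X_0$ as above, and set

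$$\kappa=\frac1{1000\sqrt{\ln(2N)}},\qquad \ell=\ln(2N/\varepsilon).$$

We use the algorithm only offline, on simulated functions. Its queries on a small Gaussian background must be able to detect any large peak.

**Lemma 4.1.** Let $\|f_0\|\le1/4$ and $s\ge400\varepsilon$. Let $G$ be a covariance with $\sigma_G\le s$ on $\mathcal X_0$. Let $S$ be the query set of the algorithm on $f_0+\kappa g$, where $g\sim\mathcal N(0,G)$. If $h\in\mathcal B$ satisfies $h(x)\ge s/2+2\Delta_{f_0}(x)$ at some $x$, then

$$\Pr\big(V_G(h,S)>\kappa^2\big)\ge1/2.$$

If the algorithm is $\varepsilon$-efficient, then also $\sum_{x\in S}\Delta_{f_0}(x)\le ns$ with probability at least $0.9$.

See Appendix B.1 for the proof. The next lemma finds one set that serves a different Gaussian prior at each target point. This step causes the square.

**Lemma 4.2.** Let $\mu\in\mathcal B$ and $a_x=400\varepsilon+\Delta_\mu(x)/30$. For any covariances $(\Sigma_x)_{x\in\mathcal X_0}$, there is a set $S$ of size $O(n^2\ell^3)$ with $\sigma_{\Sigma_x^S}(x)\le a_x$ for all $x\in\mathcal X_0$. If the algorithm is $\varepsilon$-efficient, we can also require $\sum_{x\in S}\Delta_\mu(x)=O((n+n^2\varepsilon)\ell^3)$.

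See Appendix B.2 for the proof. Duality turns this Bayesian statement into a frequentist one.

**Theorem 4.3 (One batch).** Let $\mu\in\mathcal B$ and $\delta\in(0,1/2)$. There is a random batch $S$ of size $O(n^2\ell^3\ln(N/\delta))$, drawn independently of $f$, and an estimator $\hat f$ computed from $f|_S$, with the following property. For each $f\in\mathcal B$, with probability at least $1-\delta$,

$$|\hat f(x)-f(x)|\le\Delta_\mu(x)/10+1202\,\varepsilon\qquad\text{for all }x\in\mathcal X.\tag{3}$$

If the algorithm is $\varepsilon$-efficient, then also $\sum_{x\in S}\Delta_\mu(x)=O((n+n^2\varepsilon)\ell^3\ln(N/\delta))$. The implied constants are absolute.

With $\mu=0$, one batch therefore approximates all of $f$ to within $O(\varepsilon)$, although the original algorithm only located its maximum. Other choices of $\mu$ control cumulative regret.

**Theorem 4.4.** Under Assumption 2.1, there are $c,C>0$ such that, for all $T\ge2$ and all $Q$,

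$$r^*(T,Q)\le C\,r^*\big(\lfloor c\sqrt T/\ln^2T\rfloor,0\big)+C/T.$$

If $R^*(T,0)=\widetilde O(T^{1-\alpha})$ with $\alpha\in(0,1)$, then for $0\le Q<T$,

$$R^*(T,Q)=\widetilde O\big(Q+\min\{Q+1,\sqrt T\}^\alpha T^{1-\alpha}\big),\qquad r^*(T,Q)=\widetilde O\big(\max\{T/(Q+1),\sqrt T\}^{-\alpha}\big).$$

See Appendices B.3 and B.4 for the proofs of these two theorems.

### 4.2 Matching lower bounds

The following search problem takes about $n$ sequential queries. It requires about $n$ rounds unless about $n^2$ queries are made. In each *round*, all queries are chosen before any of their answers arrive.

**Lemma 4.5.** For every sufficiently large power of two $n$, there are a finite-dimensional Hilbert space $H_n$, linear *rewards* $t_1,\dots,t_{n^2}$ with $\sum_xt_x(\theta)^2\le\|\theta\|^2$, and countably many linear *probes*, with the following properties. A query returns the exact value of one reward or probe at an unknown $\theta\in H_n$.

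(a) For $\varepsilon\in(0,1]$ and $\delta\in(0,1/2)$, there is a sequential algorithm with $O(n\varepsilon^{-1}\log^4n\,\ln(1/\delta))$ queries such that, whenever $\|\theta\|\le1$ and $t_x(\theta)\ge\varepsilon$, it queries $t_x$ with probability at least $1-\delta$.

(b) Consider any algorithm making at most $n^2/20$ queries in fewer than $n/(67\log n)$ rounds. There is a $\theta$ with $\|\theta\|\le1$ and exactly one nonzero reward, equal to $1/2$, that the algorithm queries with probability at most $1/2$.

The difficulty is that (a) must hold on the whole unit ball. A plain chain of pointers would not work, since averaging many instances erases the pointers.

We therefore write each reward as a sum of many coordinates. If the sum is spread out, random subsampling detects it. If it is concentrated, a heavy coordinate can be followed down a tree of depth about $n$. One real-valued query advances many such searches at once. For the hard input, both routes are expensive in parallel. See Appendix B.5 for the proof.

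Placing these problems at all scales gives the main lower bound.

**Theorem 4.6.** Let $\alpha\in(0,1)$, let $p\ge1$ be an integer, and let $d>2p/\alpha$. There is a kernel on $[0,1]^d$ with $k(x,x)\le1$ and a $C^p$ feature map such that, for all $T\ge2$ and $0\le Q<T$,

$$R^*(T,Q)=\widetilde\Theta\big(Q+\min\{Q+1,\sqrt T\}^\alpha T^{1-\alpha}\big),\qquad r^*(T,Q)=\widetilde\Theta\big(\max\{T/(Q+1),\sqrt T\}^{-\alpha}\big).$$

See Appendix B.6 for the proof. This kernel satisfies the assumptions of Takeno and Iwazaki (2026). Hence no algorithm achieves $\widetilde O(Q+R^*(T,0))$ for every kernel under those assumptions. Taking $Q=T-1$ shows that the exponent 2 in Theorem 4.3 is optimal.

## 5 Conclusion and future work

We determined the worst-case dependence on $Q$ of noiseless cumulative and simple regret, up to logarithmic factors. Up to $Q=\sqrt T$, parallel evaluation can be nearly useless. Beyond that point, the multiplicative penalty need not grow.

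**Discussion and future work.**

- **Computation.** The batch in Theorem 4.3 comes from a separation argument. We do not give an efficient construction.
- **Precision.** The sequential algorithm in Lemma 4.5 uses exact values, as the noiseless model permits. We do not determine the trade-off under finite precision.
- **Kernel structure.** We do not know whether a stationary kernel in fixed dimension can attain Theorem 4.6.

## A Auxiliary lemmas

**Lemma A.1 (Sign sketch).** Let $y\in\mathbb R^P$, with $P\le n^{64}$ and $\|y\|^2\le E$, and let $0<\tau\le\sqrt E$. Take $O(E\tau^{-2}\log n)$ measurements $\langle\xi,y\rangle$ with independent uniform $\xi\in\{\pm1\}^P$. With probability at least $1/2$, they yield a list that contains every $v$ with $|y_v|\ge3\tau/4$ and only $v$ with $|y_v|\ge\tau/4$. This list has at most $16E/\tau^2$ elements.

*Proof.* The variable $\xi_v\langle\xi,y\rangle-y_v$ is centered and sub-Gaussian with variance proxy $E$. Averaging and a union bound estimate all coordinates to within $\tau/8$. Keep those whose estimate has modulus at least $\tau/2$. ∎

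**Lemma A.2 (Warren, 1968; Vapnik and Chervonenkis, 1971).** Consider events indexed by $c\in\mathbb R^P$ on a finite probability space. Suppose that each sample point's membership is determined by the signs of at most $W$ polynomials in $c$ of degree at most 2. For $M\ge P$ independent samples, with probability at least $1-1/M$, all empirical frequencies are within $O(\sqrt{P\ln(MW)/M})$ of the corresponding probabilities.

This is the Vapnik–Chervonenkis inequality combined with Warren's bound $(O(MW))^P$ on the number of sign patterns.

## B Proof

### B.1 Proof for Lemma 4.1

Since $\mathbb E\|g\|^2\le1$, the net property gives

$$\mathbb E\|g\|_\infty\le s\sqrt{2\ln(2N)}+\varepsilon\le2s\sqrt{\ln(2N)}.$$

By Markov's inequality, the event $\mathcal G=\{\|\kappa g\|\le1/4,\ \|\kappa g\|_\infty\le s/20\}$ has probability at least $0.95$.

Let $P_0$ and $P_1$ be the laws of the run on $f_0+\kappa g$ and on $f_0+\kappa g+h/2$. Let $A$ be the event that every observation is at most $\max f_0+s/20$. Then $P_0(A)\ge0.95$.

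On $\mathcal G$, the second input lies in $\mathcal B$ and has maximum at least $\max f_0+s/5$. The best query misses that maximum by more than $s/20$ with probability at most $20\varepsilon/s\le0.05$. Hence $P_1(A)\le0.1$.

Orthogonalize the successive query features in the semi-inner product defined by $G$, obtaining $v_1,v_2,\dots$. Given the past, the next answer is Gaussian with variance $\kappa^2\langle v_t,Gv_t\rangle$ under both laws. Its two means differ by $\langle h,v_t\rangle/2$. Moreover,

$$V_G(h,S)=\sum_t\frac{\langle h,v_t\rangle^2}{\langle v_t,Gv_t\rangle}.$$

Stop just before the partial sum exceeds $\kappa^2$. This rule is predictable, and the stopped runs have Kullback–Leibler divergence at most $1/8$. Their total variation distance is therefore at most $1/4$. The event $A\cap\{V_G(h,S)\le\kappa^2\}$ is determined by the stopped run, so

$$P_0\big(V_G(h,S)\le\kappa^2\big)\le0.05+0.1+0.25<1/2.$$

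Finally, on $\mathcal G$ we have $\Delta_{f_0}\le\Delta_{f_0+\kappa g}+s/10$. Efficiency and Markov's inequality give $\sum_{x\in S}\Delta_{f_0}(x)\le20n\varepsilon+ns/10\le ns$ with probability at least $0.9$. ∎

### B.2 Proof for Lemma 4.2

Put $s_0=400\varepsilon$.

**Step 1: one covariance.** We show that every covariance $G$ has a set $S_0$ of size $O(n\ell^2)$ with $\sigma_{G^{S_0}}\le s_0$ on $\mathcal X_0$.

Suppose $s=\max_{\mathcal X_0}\sigma_G>s_0$. Draw independent sets from Lemma 4.1 with this $G$ and $f_0=0$, and condition on them successively. Let $\Sigma\preceq G$ be the current covariance.

Fix $x\in\mathcal X_0$. While $\sigma_\Sigma(x)>s/2$, the function $h$ in (1) satisfies the hypothesis of Lemma 4.1. Also $V_\Sigma\ge V_G$. Thus each new set multiplies $\sigma_\Sigma^2(x)$ by at most $1-\kappa^2$ with conditional probability at least $1/2$.

A Chernoff bound and a union bound show that $O(\ln(2N))$ sets bring the maximum down to $s/2$ with positive probability. Repeating this $O(\ln(1/\varepsilon))$ times proves the claim.

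**Step 2: many covariances.** We add points to $S$ in stages, always replacing each $\Sigma_x$ by its conditioned version. Call $x$ *unresolved* if $\sigma_{\Sigma_x}(x)>a_x$.

Let $Y$ be the unresolved set at the start of a stage. Apply Step 1 to $|Y|^{-1}\sum_{x\in Y}\Sigma_x$, add the resulting points, and call the conditioned average $G$. By concavity, for the rest of the stage,

$$|Y|^{-1}\sum_{x\in Y}\Sigma_x\preceq G,\qquad \sigma_G\le s_0\text{ on }\mathcal X_0.\tag{4}$$

Suppose at least half of $Y$ remains unresolved. For each such $x$, define $h_x$ by (1). Draw $S'$ from Lemma 4.1 with $f_0=\mu/60$ and $s=s_0$. The lemma applies to every $h_x$, since $h_x(x)>a_x=s_0+2\Delta_{f_0}(x)$.

With probability at least $1/3$, at least a quarter of the unresolved points satisfy $V_G(h_x,S')>\kappa^2$. Fix such an $S'$. In the efficient case, we can also require $\sum_{x\in S'}\Delta_\mu(x)\le60ns_0$.

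Choose a $G$-orthonormal basis $(e_i)$ of $U_{S'}$ modulo its $G$-null vectors, and put $\tau_x=\sum_i\langle e_i,\Sigma_xe_i\rangle$. By (4), $G$-null vectors are $\Sigma_x$-null, and the average of $\tau_x$ over $Y$ is at most $n$. On $U_{S'}$, we have $\langle u,\Sigma_xu\rangle\le\tau_x\langle u,Gu\rangle$.

At most $|Y|/16$ points have $\tau_x>16n$. Therefore at least $|Y|/8-|Y|/16=|Y|/16$ unresolved points satisfy

$$V_{\Sigma_x}(h_x,S')\ge\frac{\kappa^2}{16n}.$$

Add $S'$. By (1), each of these variances shrinks by a factor at most $1-\kappa^2/(16n)$. This can happen to an unresolved point only $O(n\ell^2)$ times. Hence $O(n\ell^2)$ such additions resolve half of $Y$.

There are $O(\ell)$ stages, which gives the size bound. Step 1 contributes $O(n\ell^3)$ points in total, each with $\Delta_\mu\le2$. In the efficient case, Step 2 contributes $O(n\ell^3)$ sets, each with total gap $O(n\varepsilon)$. This gives the second bound. ∎

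### B.3 Proof for Theorem 4.3

Call $S$ admissible if it satisfies the size bound of Lemma 4.2 and, in the efficient case, its gap bound. Let $\mathcal C$ be the convex hull of the tuples

$$\Big(a_x^{-2}(\phi(x)-u_x)\otimes(\phi(x)-u_x)\Big)_{x\in\mathcal X_0},\qquad S\text{ admissible},\quad u_x\in U_S.$$

View $\mathcal C$ in the space of tuples of self-adjoint compact operators, with the maximum operator norm.

Suppose $\mathcal C$ misses the open ball of radius 2. The dual of the compact operators is the trace class. So the Hahn–Banach theorem gives self-adjoint operators $D_x$ whose trace norms sum to 1, with

$$\sum_x\operatorname{tr}(D_xM_x)\ge2\qquad\text{for all }(M_x)\in\mathcal C.$$

Write the positive part of $D_x$ as $p_x\Sigma_x$, where $\Sigma_x$ is a covariance, $p_x\ge0$ and $\sum_xp_x\le1$. Lemma 4.2 gives an element of $\mathcal C$ for which the sum is at most $\sum_xp_x\le1$. This is a contradiction.

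Thus there is a finitely supported distribution over $(S,(u_x))$ such that

$$\mathbb E\big(f(x)-\langle f,u_x\rangle\big)^2\le2a_x^2\qquad\text{for all }f\in\mathcal B,\ x\in\mathcal X_0.$$

The estimate $\langle f,u_x\rangle$ is computable from $f|_S$. Its error is at most $3a_x$ with probability at least $7/9$.

Query the union of $O(\ln(N/\delta))$ independent draws, and take the median estimate at each net point. With probability at least $1-\delta$, every error is at most $3a_x=1200\varepsilon+\Delta_\mu(x)/10$. Extending $\hat f$ from the nearest net point gives (3). ∎

### B.4 Proof for Theorem 4.4

Evaluating the recommendation turns a simple regret algorithm into an accurate one. Apply Theorem 4.3 with $\mu=0$, $\delta=1/T$ and $\varepsilon=r^*(n-1,0)+1/T$; the case $\varepsilon>1/2$ is trivial. The batch has $O(n^2\ln^4T)$ points. Recommending a maximizer of $\hat f$ proves the first claim.

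Together with (2) and $r^*(n,0)\le R^*(n,0)/n$, this gives the simple regret rate. Equation (2) also gives the cumulative rate when $Q+1\le\sqrt T$. It remains to show $R^*(T,Q)=O(Q)+\widetilde O(T^{1-\alpha/2})$.

Let $\varepsilon_j=2^{-j}$ for $j=1,\dots,J$, where $J$ is the first index with $\varepsilon_J\le T^{-\alpha/2}$. There is an $\varepsilon_j$-efficient algorithm with $n_j=\widetilde O(\varepsilon_j^{-1/\alpha})$ queries. Fix a finite $1/T$-net of $\mathcal B$ in the supremum norm, which exists by the Arzelà–Ascoli theorem. Starting from $\mu_1=0$, phase $j$ does the following.

1. Query the batch of Theorem 4.3 for $\mu_j$, $\varepsilon_j$ and $\delta=T^{-2}$.
2. Query a maximizer of $\mu_j$ for $Q$ steps while the results arrive.
3. Choose $\mu_{j+1}$ in the net so that it satisfies (3) in place of $f$, with additional slack $1/T$. If there is none, choose arbitrarily.

After phase $J$, always query a maximizer of $\mu_{J+1}$. Stopping at time $T$ can only reduce the regret.

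Assume that all estimates satisfy (3); failures contribute $O(1)$ expected regret. We show by induction that $|\mu_j-f|\le\Delta_f/2+e_j$, starting from $e_1=1$. This inequality gives $|\max\mu_j-\max f|\le e_j$, and hence

$$\Delta_{\mu_j}\le\tfrac32\Delta_f+2e_j,\qquad \Delta_f\le2\Delta_{\mu_j}+4e_j.$$

It follows that

$$|\mu_{j+1}-f|\le\Delta_{\mu_j}/5+2406\,\varepsilon_j\le0.3\,\Delta_f+0.4\,e_j+2406\,\varepsilon_j.$$

We may thus take $e_{j+1}=0.4e_j+2406\varepsilon_j$, so $e_j=O(2^{-j})$.

Phase $j$ has regret $\widetilde O(n_j+n_j^2\varepsilon_j)+O(Q\varepsilon_j)$. The remaining steps contribute $O(T\varepsilon_J)$. Since $n_j=\widetilde O(\sqrt T)$ and $n_j^2\varepsilon_j=\widetilde O(T^{1-\alpha/2})$, summing proves the claim. ∎

### B.5 Proof for Lemma 4.5

#### Construction

Let $\Omega=[n^2]\times[D]$, where $D$ will be very large relative to $n$. Its elements are *leaves*. The first coordinate $\lambda(\omega)$ of a leaf is its *label*, written with $2\log n$ bits.

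Take a table with $M=D^2$ columns. Column $j$ gives each leaf an independent uniform entry

$$\big(s_j(\omega),u_j(\omega),u'_j(\omega),b_j(\omega)\big)\in\{\pm1\}\times[n]\times[n]\times\{0,1\}^n.$$

We fix a suitable table below. The *address* of $\omega$ in column $j$ is $b_j(\omega)$ followed by $\lambda(\omega)$. A *node* is a binary string of length at most $n+2\log n$, and its *level* is its length.

The space $H_n$ consists of pairs $\theta=(c,z)$. Here $c\in\mathbb R^\Omega$, and $z$ has a block $z_{j,w}\in\mathbb R^{n^2/w}$ for each column $j$ and each $w\in\{2,4,\dots,n\}$. Define

$$t_x=\sum_{\lambda(\omega)=x}c_\omega,\qquad \|\theta\|^2=\|c\|^2+\sum_xt_x^2+\|z\|^2.$$

There are two kinds of probes.

*Tree probes.* For $i\in\{1,2,4,\dots,n\}$, call $\omega$ *$i$-sampled* in column $j$ if $u_j(\omega)\le n/i$. Let $y_{j,i,v}$ be the sum of $s_j(\omega)c_\omega$ over the $i$-sampled leaves whose address begins with $v$. A tree probe is a rational linear combination of at most $n^{64}$ of these sums, with common $j$ and $i$.

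*Label probes.* Define $m_{j,w}\in\mathbb R^{n^2}$ by

$$m_{j,w}(x)=\sum_{\lambda(\omega)=x,\ u'_j(\omega)\le n/w}c_\omega .$$

Let $P_{j,w}$ be the polynomial of degree less than $n^2/w$ with coefficients $z_{j,w}$. The label probes of the pair $(j,w)$ are

$$\langle\xi,m_{j,w}\rangle+\Lambda P_{j,w}(\zeta).$$

There are $n^2/w$ probes with $\xi=0$, and one for each $\xi\in\{\pm1\}^{n^2}$. Each has its own distinct real number $\zeta$. The large constant $\Lambda$ is chosen last.

#### Good columns

Round $\varepsilon$ down to a power of two. If $\varepsilon\le1/n$, querying all rewards proves (a). Otherwise put

$$w=n\varepsilon,\qquad \eta=\frac{\varepsilon}{4\log n},\qquad l_0=64\log n.$$

Fix $\|\theta\|\le1$ and a label $x$ with $t_x\ge\varepsilon$. We omit the column index.

For a given $i$, the *top leaf* of a node $v$ is the $i$-sampled leaf under $v$ with the largest $|c_\omega|$, with ties broken by a fixed order. Let $e_v$ be $y_{i,v}$ minus the contribution of this leaf, or zero if there is no such leaf. Call a column *good* if one of the following holds.

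**(G1)** $|m_w(x)|\ge\eta/w$ and $\|m_w\|^2\le1000/w$.

**(G2)** For some power of two $i\le w$, all of the following hold:

- some $i$-sampled leaf with label $x$ has $|c_\omega|\ge\eta/i$;
- $\sum_{|v|=l_0}y_{i,v}^2\le10/i$;
- no two leaves with $|c_\omega|\ge\eta/w$ share their first $l_0$ address bits;
- $|e_v|\le2^{-|v|/16}$ for every node with $|v|\ge l_0$.

We claim that a random column is good with probability at least $1/500$. Let $L_i$ be the set of leaves with label $x$ and $|c_\omega|\ge\eta/i$.

*Case 1: $|L_i|\ge i$ for some power of two $i\le w$.* The first condition of (G2) has probability at least $1-e^{-1}$. The sum in the second has mean at most $1/i$, so that condition fails with probability at most $1/10$. The third fails with probability at most $(4n\log n)^4n^{-64}$.

For the fourth, condition on everything except the signs. The fourth moment bound for random signs gives

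$$\mathbb E_s\,e_v^4\le3\Big(\sum_{\text{non-top }\omega}c_\omega^2\Big)^2\le3\sum_{\omega\ne\omega'}c_\omega^2c_{\omega'}^2,$$

where the sums range over sampled leaves under $v$. Two leaves share a node at level $l$ with probability at most $2^{-\min\{l,n\}}\le2^{-l/2}$. Hence $\mathbb E\sum_{|v|=l}e_v^4\le3\cdot2^{-l/2}$. The fourth condition therefore fails with probability at most $\sum_{l\ge l_0}3\cdot2^{-l/4}$. For large $n$, (G2) has probability at least $1/2$.

*Case 2: $|L_i|<i$ for every power of two $i\le w$.* Then $L_1$ is empty. Each set $L_i\setminus L_{i/2}$ contributes at most $2\eta$ to $\sum|c_\omega|$. Thus $\sum_{L_w}|c_\omega|\le2\eta\log n=\varepsilon/2$.

Let $Z$ be the contribution to $m_w(x)$ from leaves outside $L_w$. Its summands are independent and bounded by $\eta/w$, and $\mathbb EZ\ge\varepsilon/(2w)\ge2\eta/w$. Therefore

$$\mathbb E(Z-\mathbb EZ)^4\le3\operatorname{Var}(Z)^2+(\eta/w)^2\operatorname{Var}(Z)\le4(\mathbb EZ^2)^2,$$

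and so $\mathbb EZ^4\le40(\mathbb EZ^2)^2$. The Paley–Zygmund inequality gives $\Pr(|Z|\ge\eta/w)\ge9/640$.

Independently, no leaf of $L_w$ contributes with probability at least $(1-1/w)^{w-1}\ge e^{-1}$. Also,

$$\mathbb E\|m_w\|^2\le\|c\|^2/w+\sum_{x'}t_{x'}^2/w^2\le1/w.$$

Thus (G1) has probability at least $9/(640e)-1/1000>1/500$. This proves the claim.

#### Fixing the table

For sufficiently large $D$, some table has both of the following properties.

**(T1)** For every $\theta$, $x$ and $\varepsilon$ as above, at least a $1/1000$ fraction of the columns is good.

**(T2)** Consider any decision tree that reads a label and then the entries in at most $n^2$ adaptively chosen columns. Its acceptance probability on a uniform leaf is within $0.05$ of its acceptance probability on an independent uniform label and entries.

For (T1), there are $O_n(1)$ choices of $(x,\varepsilon)$. For each, goodness is determined by the signs of $O_n(D^2)$ polynomials of degree at most 2 in the $n^2D$ coordinates of $c$. Lemma A.2 bounds all deviations by $O_n(\sqrt{D\ln D/M})$, which tends to zero.

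For (T2), consider all events that prescribe a label and at most $n^2$ entries. There are $M^{O_n(1)}$ such events. By Hoeffding's inequality and a union bound, with probability tending to one, each has a frequency over $\Omega$ within $O_n(\sqrt{\ln M/D})$ of its ideal probability. A decision tree accepts on a disjoint union of $O_n(1)$ such events. This proves (T2).

#### Proof of (a)

Put $K=w/\eta^2=O(n\varepsilon^{-1}\log^2n)$. A trial chooses a uniform column and runs the following two searches. It then queries the reward of every candidate label. A search is abandoned if its list exceeds the stated size or a required division is undefined.

*Label search.* Query the $n^2/w=n/\varepsilon$ probes with $\xi=0$, and recover $P_{j,w}$ by interpolation. Each further label probe now reveals $\langle\xi,m_{j,w}\rangle$. Apply Lemma A.1 with $E=1000/w$ and $\tau=\eta/w$. This uses $O(K\log n)$ queries and lists $O(K)$ labels. Under (G1), the list contains $x$ with probability at least $1/2$.

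*Tree search, for each power of two $i\le w$.* Apply Lemma A.1 to the nodes at level $l_0$, with $E=10/i$ and $\tau=\eta/i$. This uses $O(K\log n)$ queries and lists $O(K)$ nodes.

Suppose that (G2) holds for $i$ and the sketch succeeds. Since $\tau\ge1/(4n\log n)$, for large $n$ we have

$$2^{-l/16}\le\frac{\tau}{200}\,2^{-l/32}\qquad(l\ge l_0).\tag{5}$$

The leaf in the first condition of (G2) is the top leaf of its level-$l_0$ node, by the third condition. By the fourth condition and (5), that node is listed.

We now read the address of the top leaf of every listed node. Such a leaf stays on top in every deeper node containing it. Work in epochs, each advancing from a level $l$ to level $2l$ or to the end of the address.

At the start of an epoch, query the value $Y$ of each tracked node separately. By (5), $|Y|\ge\tau/5$. Every later node on that leaf's path has value within $2\cdot2^{-l/16}$ of $Y$.

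Let $v$ be the current node, and let $v0,v1$ be its children. If the next address bit is 1, then $y_{i,v1}$ is within $2\cdot2^{-l/16}$ of $Y$. If it is 0, then $y_{i,v1}=y_{i,v}-y_{i,v0}$ is within the same distance of zero. By (5), the ratio $y_{i,v1}/Y$ is therefore within $2^{-l/32}/20$ of the next bit.

For a group of $q\le\lfloor l/32\rfloor$ tracked nodes $v_a$, with recorded values $Y_a$, query

$$\sum_{a=0}^{q-1}2^a\,\frac{y_{i,v_a1}}{Y_a},$$

using sufficiently close rational coefficients. The answer is within $1/4$ of the integer whose binary digits are the $q$ next bits. Rounding recovers all of them.

An epoch thus costs $O(K)+l\cdot O(1+K/l)=O(K+l)$ queries. All epochs together cost $O(K\log n+n)$. The final address bits give the candidate labels, which include $x$.

One trial costs $O(K\log^2n)=O(n\varepsilon^{-1}\log^4n)$ queries. By (T1), it succeeds with probability at least $1/2000$. Independent repetition proves (a).

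#### Proof of (b)

Choose a uniform leaf $\omega$. Set $c_\omega=1/2$ and all other coordinates of $c$ to zero. Choose $z$ with independent centered Gaussian coordinates, of variance so small that $\Pr(\|z\|>1/2)\le0.05$. When $\|z\|\le1/2$, we have $\|\theta\|\le1$.

Fix $z$ and the algorithm's seed. The run is then a decision tree of the kind in (T2). At a cost of $0.05$ in probability, we may therefore replace the label $\lambda$ and the entries of $\omega$ by independent uniform variables. Call this the *ideal run*.

Put $l_1=67\log n$. Define a *null run* by changing the answers as follows:

- every reward returns zero;
- every label probe returns only $\Lambda P_{j,w}(\zeta)$;
- in round $r$, every tree probe omits its terms with $|v|>rl_1$.

Since $rl_1<n$, the null run is independent of $\lambda$ and of all the $u'_j$. Consider three bad events in this run.

1. *The reward $t_\lambda$ is queried.* This has probability at most $1/20$.

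2. *In some round $r$, a tree probe of column $j$ contains a node longer than $rl_1$ whose first $rl_1+1$ bits agree with $b_j$.* Queries in round $r$ depend only on the first $(r-1)l_1$ bits of the strings $b_j$. A union bound gives probability at most $n^2\cdot n^{64}\cdot2^{-l_1}=1/n$.

3. *More than $n^2/w$ distinct probes of some pair $(j,w)$ are queried, and $u'_j\le n/w$.* Condition on the null run. Each pair that receives so many queries has $u'_j\le n/w$ with probability $1/w$. The sum of $1/w$ over these pairs is at most $1/20$, by the query budget.

Now condition on the label, entries and seed. Stop both runs just before answering the first query that causes a bad event. Until then, their answer rules differ only on pairs $(j,w)$ with $u'_j\le n/w$. At most $n^2/w$ distinct probes of each such pair are answered.

By the Vandermonde determinant, the corresponding values of $P_{j,w}$ are linearly independent Gaussian variables. Each new answer therefore has the same conditional variance in both runs, at least $\Lambda^2v_0$. The two conditional means differ by at most $C_0$. There are finitely many label probes, so $v_0>0$ and $C_0<\infty$ can be chosen independently of $\Lambda$ and of the algorithm.

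The divergence between the stopped runs is at most $n^2C_0^2/(2\Lambda^2v_0)$. For large $n$ and then large $\Lambda$, the ideal run thus has a bad event with probability at most $0.15$.

The actual run queries $t_\lambda$ with probability at most $0.2$. With probability at least $0.75$, it misses $t_\lambda$ and $\|\theta\|\le1$. Averaging gives an input as required in (b). ∎

### B.6 Proof for Theorem 4.6

**The kernel.** Let $H=\bigoplus_nH_n$, over all sufficiently large powers of two, and identify functionals with vectors. Multiply the rewards of $H_n$ by $\rho_n=n^{-\alpha}$. Enumerate the probes of all the spaces by $a=1,2,\dots$. Rescale probe $a$ by a positive factor so that, if it belongs to $H_n$, its norm is at most $2^{-a(p+1)}\rho_n/8$.

Choose $\beta$ with $2/d<\beta<\alpha/p$. Assign each reward of $H_n$ a dyadic cube of side comparable to $c_0n^{-\beta}$. Assign probe $a$ a dyadic cube of side comparable to $c_02^{-a}$. Since $\beta d>2$, the total volume is less than 1 for small $c_0$. Placing the cubes in decreasing order of size packs them into $[0,1]^d$ with disjoint interiors.

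Fix a smooth bump with values in $[0,1]$, supported in the interior of the unit cube and equal to 1 at its center. On each assigned cube, let $\Phi$ be the rescaled bump times the assigned vector. Put $\Phi=0$ elsewhere.

The pieces have disjoint supports. Their $C^p$ norms tend to zero, because $\beta p<\alpha$. Hence $\Phi\in C^p([0,1]^d;H)$ and $\|\Phi\|\le1$. Define

$$k(x,x')=\langle\Phi(x),\Phi(x')\rangle.$$

Its RKHS unit ball is $\{\langle\theta,\Phi(\cdot)\rangle:\|\theta\|\le1\}$, and Assumption 2.1 holds. Each evaluation returns a known multiple of one reward or probe, and the cube centers give access to all of them.

**Sequential upper bound.** First evaluate a point with $\Phi=0$ and the first $\lceil\log T\rceil$ probes. All other probes have values of modulus less than $1/(2T)$.

Next take $\epsilon=1/2,1/4,\dots$, ending at the first value at most $T^{-\alpha}$. For each $n$ with $\rho_n\ge\epsilon$, run Lemma 4.5(a) with accuracy $\epsilon/\rho_n$ and $\delta=T^{-2}$. Reuse stored values instead of evaluating any point twice. End the search if, after a stage, the best observed value is at least $\epsilon$. Once the search ends, always query the best observed point.

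Except with probability $O(T^{-2}\log T)$, a maximizer has been found by the end of stage $\epsilon$ whenever $\max f\ge\epsilon$. Thus $\max f\le2\epsilon$ in every stage that is run. Stage $\epsilon$ uses

$$\sum_{n\le\epsilon^{-1/\alpha}}\widetilde O(n^{1-\alpha}/\epsilon)=\widetilde O(\epsilon^{-1/\alpha})$$

queries. Summing $\max f$ over all these queries gives $\widetilde O(T^{1-\alpha})$.

It remains to account for negative values of $f$ during the search. The sum of $|f|$ over all probes is at most 1. Over the rewards of $H_n$, it is at most $n\rho_n$ by Cauchy–Schwarz. Only $n=O(T)$ is used, so these terms total $O(T^{1-\alpha})$.

After the search, each step has regret at most $T^{-\alpha}$. Hence $R^*(T,0)=\widetilde O(T^{1-\alpha})$, and Theorem 4.4 gives both upper bounds.

**Lower bound.** Divide time into blocks of $Q+1$ steps. Queries in a block depend only on answers from earlier blocks. Counting the recommendation as an extra query, the algorithm makes $T+1$ queries in $R=\lceil T/(Q+1)\rceil+1$ rounds.

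Choose the smallest available $n$ with $n^2\ge20(T+1)$ and $n>67R\log n$. Then

$$n=\widetilde O\big(\max\{T/(Q+1),\sqrt T\}\big).$$

Take $\theta\in H_n$ from Lemma 4.5(b). The resulting function equals $\rho_n/2$ at the center of one reward cube and is at most $\rho_n/8$ outside that cube. With probability at least $1/2$, every query and the recommendation miss that cube. Therefore

$$r^*(T,Q)\ge\rho_n/8,\qquad R^*(T,Q)\ge T\rho_n/8.$$

Adding the bound $R^*(T,Q)=\Omega(Q)$ from Section 3 completes the proof. ∎
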